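\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VCdim}{\operatorname{VCdim}}

\title{The VC Dimension of Supersequence Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string $x$ of length $n$ defines a supersequence classifier, which accepts the strings of length $k$ that are subsequences of $x$. For binary strings, DiCicco and Reichman showed that the VC dimension of these classifiers is at least $k/5$ when $n\ge 6k/5$, and at most the entropy bound $nH(k/n)+1$ when $k\ge n/2$. We determine the dimension up to a constant factor for all $1\le k<n$ and every fixed alphabet size $q\ge2$, and we find its leading term in two ranges. If $k=\Omega(n)$ and $t=n-k\to\infty$, it is asymptotic to the smaller of the $q$-ary entropy bound and $t\log_2t$. If $k^j\ll n\ll k^{j+1}$ for an integer $1\le j\le q-2$, it is asymptotic to $n\log_2(q-j)$. For $k\ge2$ and $n\ge k^q$, it is $\Theta(k^{q-1}\log k)$. The upper bound $(1+o(1))t\log_2t$ holds as $t\to\infty$ uniformly over all lengths and alphabets, and applies to subsequence classifiers too.
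\end{abstract}

\section{Introduction}

A string $y$ of length $k$ is a \emph{subsequence} of a string $x$ of length $n$ if deleting $t=n-k$ letters from $x$ can leave $y$. Fixing $y$ turns this relation into a \emph{subsequence classifier}, and fixing $x$ turns it into a \emph{supersequence classifier}. In coding theory, the sets accepted by these classifiers are called insertion balls and deletion balls of radius $t$. We study their VC dimension, which governs how many labelled examples are needed to learn the fixed string's classifier.

DiCicco and Reichman \cite{DR} used a reduction from disjointness to show that both binary classes have dimension at least $k/5$ when $n\ge6k/5$. For subsequence classifiers this is the right order, since there are only $2^k$ of them. The supersequence case remained open. Their upper bound is $n$ in general and $nH(k/n)+1$ for $k\ge n/2$, where $H$ is the binary entropy. This leaves a factor of ten at $k=n/2$, and the order of magnitude undetermined when $k/n$ tends to $0$ or to $1$.

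We show how far these bounds can be improved. For $k\ge n/2$ and $t\to\infty$, the entropy bound is asymptotically exact if and only if $t\ge n^{1/2-o(1)}$. Below this threshold the length of the strings stops mattering, and the dimension is $(1+o(1))t\log_2t$. In particular, the $2^n$ binary strings of length $n$ shatter a set of $(1-o(1))n$ strings of length $\lfloor n/2\rfloor$. Nearly all of the information in $x$ can therefore be arranged into bits that are each read by a single subsequence query.

Larger alphabets were proposed as a direction for study in \cite{DR}, and a further phenomenon appears there. Over $q$ letters, the dimension per letter of $x$ reaches $\log_2q$ at $n=qk$. As $n$ grows, it falls to $\log_2(q-1)$, then to $\log_2(q-2)$, and so on: each further power of $k$ costs one letter of the alphabet. The dimension finally levels off at $\Theta(k^{q-1}\log k)$.

Our main construction writes a nearly full hash table into $x$ and lets $y$ look up a disjunction of table entries. Our main upper bound counts the labellings of a sample by a recursion in which letters common to the whole sample cost nothing.

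\subsection{Definitions}

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$, and write $y\preceq x$ when $y$ is a subsequence of $x$. Logarithms have base $2$. We always write $t=n-k\ge0$, and $f\ll g$ means $f/g\to0$. The $q$-ary entropy, measured in bits, is
\[
H_q(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)+\tau\log(q-1).
\]

\begin{definition}[VC dimension]
A class of Boolean functions \emph{shatters} a set $S$ if every function $S\to\{0,1\}$ is the restriction of a member of the class. The largest size of a shattered set is the \emph{VC dimension} of the class.
\end{definition}

\begin{definition}[Classifiers]
The class $\GG^n_k$ of \emph{supersequence classifiers} has, for each $x\in\Sigma_q^n$, the function $g_x$ on $\Sigma_q^k$ that accepts $y$ when $y\preceq x$. The class $\HH^n_k$ of \emph{subsequence classifiers} has, for each $y\in\Sigma_q^k$, the function on $\Sigma_q^n$ that accepts $x$ when $y\preceq x$. We put
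\[
V_q(n,k)=\VCdim(\GG^n_k),\qquad V^*_q(n,k)=\VCdim(\HH^n_k).
\]
\end{definition}

Both quantities are nondecreasing in $q$. Also $V_q(n,k)\ge1$ for $k\ge1$, since $0^k$ is a subsequence of $0^n$ but not of $1^n$. We adjust lengths with the following observation.

\begin{lemma}[Padding]\label{lem:pad}
If $k>k_0$ and $n-k\ge n_0-k_0\ge0$, then $V_q(n,k)\ge V_q(n_0,k_0)$ and $V_q^*(n,k)\ge V_q^*(n_0,k_0)$.
\end{lemma}
\begin{proof}
For $a\ge1$ and $b\ge0$, we have $y\preceq x$ if and only if $y0^a\preceq x0^a1^b$.
\end{proof}

\subsection{Summary of results}

We begin with the case of few deletions, which the hypothesis $n\ge6k/5$ of \cite{DR} excludes for both classes.

\begin{theorem}\label{th:few}
\leavevmode
\begin{enumerate}
\item For all $q,n,k$ with $t\ge2$, both $V_q(n,k)$ and $V_q^*(n,k)$ are at most $t\log t+t\log\log t+O(t)$. The implied constant is absolute.
\item Fix $q\ge2$. If $t\to\infty$ and $t\ll n$, then both $V_q(n,k)$ and $V^*_q(n,k)$ are
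\[
(1+o(1))\,t\log\min\{t,\,n/t\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Idea]
Match the classifying string greedily against $d$ sample strings at once. We need to branch only when the sample strings disagree on their next letter, and each disagreement uses up one of about $dt$ available deletions. This leaves $O(d)^t$ labellings that accept a given sample string. The lower bound is a reduction from set intersection in which $t$ depends on the sizes of the sets but not on the universe.
\end{proof}

Our second theorem gives the leading term whenever $k$ is at least a constant fraction of $n$ and $t$ grows.

\begin{theorem}\label{th:entropy}
Fix $q\ge2$ and $\delta>0$. If $k\ge\delta n$ and $t\to\infty$, then
\[
V_q(n,k)=(1+o(1))\min\{nH_q(t/n),\ t\log t\}.
\]
\end{theorem}

\begin{proof}[Proof Idea]
Build $x$ from short codewords that all have the same number of zeros. By counting zeros, $y$ can test whether a specified cell of $x$ holds a specified codeword. Short separators let it take the disjunction of many such tests. We cut the desired labelling into pieces and store them in the cells by multiple-choice hashing. The location and content of a cell together identify its piece, so almost no space is spent on addresses.
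\end{proof}

The remaining theorems concern classifiers that are much longer than their inputs.

\begin{theorem}\label{th:stairs}
Fix integers $q\ge3$ and $1\le j\le q-2$. If $k^j\ll n\ll k^{j+1}$, then
\[
V_q(n,k)=(1+o(1))\,n\log(q-j).
\]
\end{theorem}

\begin{theorem}\label{th:order}
Fix $q\ge2$. For all $n\ge2k\ge2$, with constants depending only on $q$,
\[
V_q(n,k)=
\begin{cases}
\Theta(n)&\text{if } n\le k^{q-1},\\
\Theta\big(k^{q-1}\log(2n/k^{q-1})\big)&\text{if } k^{q-1}\le n\le k^q,\\
\Theta\big(k^{q-1}\log 2k\big)&\text{if } n\ge k^q.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof Idea]
Reserving one letter as a separator lets us combine $\Theta(k)$ independent copies of the hashing construction. Conversely, a string with no redundant letters splits into $O(k)$ pieces, each of which omits a letter.
\end{proof}

For $n/2\le k<n$, Theorems \ref{th:few} and \ref{th:entropy} (with Remark \ref{rem:one} for $t=1$) give $V_q(n,k)=\Theta(t\log(2\min\{t,n/t\}))$. Together with Theorem \ref{th:order}, this settles the order of magnitude for all $1\le k<n$.

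\begin{example}
For the four-letter alphabet of DNA, the results include the following as $k\to\infty$.
\[
\begin{array}{c|c|c|c|c|c}
\text{range}&1\ll t\le\sqrt n&n=4k&k\ll n\ll k^2&k^2\ll n\ll k^3&n\ge k^4\\\hline
V_4(n,k)&\sim t\log t&\sim2n&\sim n\log3&\sim n&\Theta(k^3\log k)
\end{array}
\]
\end{example}

\subsection{Related work}

\subsubsection{VC dimension}
The bounds of \cite[Section 3.4]{DR} are the only ones we know that are stated for supersequence classifiers. Contiguous patterns are treated by Golovnev, G\"o\"os, Reichman and Shinkar \cite{GGRS}. Eisenstat and Angluin \cite{EA} showed that taking unions can raise the VC dimension by an extra logarithmic factor, and our disjunctions exploit the same effect.

\subsubsection{Counting and sketching sets of subsequences}
Karandikar, Kufleitner and Schnoebelen \cite{KKS} proved that, for fixed $q$, there are $2^{\Theta(k^{q-1}\log k)}$ possible sets of subsequences of length at most $k$. Bringmann and Chaudhury \cite{BC} gave deterministic sketches of the matching size, and a randomized lower bound of $\Omega(k^{q-1})$. Their reduction from the Index problem amounts to a shattered set. For long strings, these works therefore place $V_q(n,k)$ between $\Omega(k^{q-1})$ and $O(k^{q-1}\log k)$.

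The first case of Theorem \ref{th:order} is essentially contained in \cite{BC}, and Lemmas \ref{lem:sum} and \ref{lem:split} adapt arguments from \cite{KKS,BC}. What is new in Theorems \ref{th:stairs} and \ref{th:order} is that the resulting counting bounds are attained by shattered sets, with the leading constant in the former and the logarithm in the latter.

\subsubsection{Deletion and insertion balls}
Levenshtein \cite{Lev} determined the largest intersection of two such balls. Splitting on the first letter is a standard method in that subject. We apply it to count the regions cut out by many balls, a number that turns out to have a bound independent of $n$.

\subsubsection{Hashing and string gadgets}
Lemma \ref{lem:hash} is a variant of the Hall's theorem analysis of multiple-choice cuckoo hashing \cite{FPSS}, made to hold for all inputs simultaneously. Using permutations so that a cell's location holds part of its key is familiar from succinct dictionaries \cite{ANS}. Lohrey \cite{Loh} recently showed that binary subsequence containment can evaluate Boolean formulas. We need only one disjunction, but it must lengthen the strings by a factor close to $1$.

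\section{Few deletions}

\subsection{Counting labellings}

Let $z_1,\dots,z_d$ be strings of arbitrary lengths and let $L$ be an integer. We consider two settings.
\begin{enumerate}
\item[(a)] The \emph{traces} are the sets $\{i:y\preceq z_i\}$ for strings $y$ with $|y|\ge L$. The \emph{slack} of $z_i$ is $t_i=|z_i|-L$.
\item[(b)] The \emph{traces} are the sets $\{i:z_i\preceq x\}$ for strings $x$ with $|x|\le L$. The \emph{slack} of $z_i$ is $t_i=L-|z_i|$.
\end{enumerate}
In both settings, an index with negative slack lies in no trace. For integers $s,T\ge0$ put $F(s,T)=\binom{T+s}{s}$ and $F(-1,T)=0$. Then $F$ is nondecreasing in $T$, and
\begin{equation}\label{eq:pascal}
F(s,T)=F(s,T-1)+F(s-1,T)\qquad(s\ge0,\ T\ge1).
\end{equation}

\begin{lemma}\label{lem:trace}
In either setting, suppose $t_1\ge0$ and $T\ge\sum_{i\ge2}\max\{t_i+1,0\}$. Then at most $F(t_1,T)$ traces contain $1$.
\end{lemma}

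\begin{proof}
The conclusion also holds trivially when $t_1=-1$, so we may use it in that case.

\medskip
\emph{Setting (a).} We induct on $d+\sum_i|z_i|$. Discard the indices with negative slack. If $z_1$ is empty, only the empty string can have $1$ in its trace, and we are done. Otherwise let $a$ be the first letter of $z_1$.

Suppose that $z_i=az_i'$ for every $i$. Given $y$, let $y'$ be $y$ with its first letter removed if that letter is $a$, and let $y'=y$ otherwise. Then $|y'|\ge L-1$, and $y\preceq z_i$ if and only if $y'\preceq z_i'$. So every trace is a trace of $z_1',\dots,z_d'$ with parameter $L-1$. That instance has the same slacks, and induction applies.

Suppose instead that some $z_j$ does not begin with $a$. A string $y$ that does not begin with $a$ keeps its trace when the first letter of $z_1$ is removed. Such strings give at most $F(t_1-1,T)$ traces containing $1$. A string $y$ that begins with $a$ keeps its trace when the first letter of $z_j$ is removed, or, if $z_j$ is empty, when the index $j$ is discarded. Such strings give at most $F(t_1,T-1)$ traces containing $1$. Now apply \eqref{eq:pascal}.

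\medskip
\emph{Setting (b).} We induct on $L$, which is nonnegative because $t_1\ge0$. For $L=0$ there is only one string $x$. Let $L\ge1$. Discard each index $i\ge2$ for which $t_i<0$ or $z_i$ is empty. Such an index lies in no trace or in every trace, so the count is unaffected.

If the first letter of $x$ begins no $z_i$, it can be removed without changing the trace. It is therefore enough to consider the empty string and the strings $x=cx'$ where $c$ begins some $z_i$. The trace of $cx'$ is the trace of $x'$ in the instance with parameter $L-1$ in which the first letter is removed from every $z_i$ that begins with $c$. Those $z_i$ keep their slack, and every other slack drops by one.

Let $r\le T$ be the number of letters that begin some $z_i$ but do not begin $z_1$. Choosing $c$ among these letters lowers $t_1$ and at least $r-1$ other slacks. Each such $c$ thus gives at most $F(t_1-1,T-r+1)$ traces containing $1$.

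If $z_1$ is nonempty, choosing its first letter lowers at least $r$ other slacks and gives at most $F(t_1,T-r)$ traces containing $1$, while the empty string gives none. If $z_1$ is empty, the empty string gives one trace, and $1\le F(t_1,T-r)$. In both cases the total is at most
\[
F(t_1,T-r)+rF(t_1-1,T-r+1)\le F(t_1,T-r)+\sum_{u=T-r+1}^{T}F(t_1-1,u)=F(t_1,T).\qedhere
\]
\end{proof}

\subsection{A reduction from set intersection}

For $A,B\subseteq[N]$, define $x(A)=X_1\cdots X_N$ and $y(B)=Y_1\cdots Y_NY_{N+1}$ by
\[
X_i=\begin{cases}001&i\in A,\\01&i\notin A,\end{cases}
\qquad
Y_i=\begin{cases}0&i\in B,\\01&i\notin B,\end{cases}
\qquad Y_{N+1}=0.
\]
Their lengths are $2N+|A|$ and $2N+1-|B|$.

\begin{lemma}\label{lem:int}
We have $y(B)\preceq x(A)$ if and only if $A\cap B\ne\emptyset$.
\end{lemma}
\begin{proof}
Any block $Y_j$ is a subsequence of any block $X_i$. If $i\in A\cap B$, then also $Y_iY_{i+1}\preceq001=X_i$, so the $N+1$ blocks of $y(B)$ fit into the $N$ blocks of $x(A)$.

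If $A\cap B=\emptyset$, then $Y_i0\not\preceq X_i$ for every $i\le N$. Every block of $y(B)$ begins with $0$. By induction on $i$, any embedding must match the first letter of $Y_{i+1}$ after the end of $X_i$. This is impossible for $i=N$.
\end{proof}

\begin{prop}\label{prop:few}
Let $m,\beta\ge1$ be integers with $m+2^{\beta-1}\le t$ and $m2^{\beta+1}<k$. Then $V_2(n,k)$ and $V_2^*(n,k)$ are at least $m\beta$.
\end{prop}
\begin{proof}
Identify $[N]$ with $[m]\times\{0,1\}^\beta$. For $(\gamma,s)\in[m]\times[\beta]$, let $P_{\gamma,s}=\{(\gamma,\sigma):\sigma_s=1\}$, a set of size $2^{\beta-1}$. A labelling of the pairs $(\gamma,s)$ is a tuple $\sigma^1,\dots,\sigma^m\in\{0,1\}^\beta$. The set $C=\{(\gamma,\sigma^\gamma):\gamma\in[m]\}$ has size $m$, and it meets $P_{\gamma,s}$ exactly when $\sigma^\gamma_s=1$.

By Lemma \ref{lem:int}, the supersequence classifiers $x(C)$ shatter the strings $y(P_{\gamma,s})$, and the subsequence classifiers $y(C)$ shatter the strings $x(P_{\gamma,s})$. In each case the shorter strings have length at most $2N<k$, and the two lengths differ by $m+2^{\beta-1}-1$. Apply Lemma \ref{lem:pad}.
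\end{proof}

\subsection{Proof of Theorem \ref{th:few}}

\begin{proof}
Suppose $z_1,\dots,z_d$ are shattered. Use Lemma \ref{lem:trace} in setting (a) with $L=k$ for $\HH^n_k$, and in setting (b) with $L=n$ for $\GG^n_k$. All slacks equal $t$, so for $t\ge1$,
\begin{equation}\label{eq:count}
2^{d-1}\le\binom{d(t+1)-1}{t}\le(2ed)^t.
\end{equation}
Hence $d\le1+t\log(2ed)$. Since $\log(2ed)=O(\sqrt d)$, we get $d=O(t^2)$. For $t\ge2$, substituting this back gives $d=O(t\log t)$, and substituting once more proves the first statement.

For the second statement, note that at least $2^{d-1}$ classifiers accept $z_1$. A string of length $n$ has at most $\binom nt$ subsequences of length $k$, and a string of length $k$ has at most $\binom ntq^t$ supersequences of length $n$. Thus $d\le(1+o(1))t\log(n/t)$. Together with the first statement, this is the required upper bound.

For the lower bound, let $2^\beta$ be the largest power of two not exceeding $\min\{t/\log t,\ k/(2t)\}$, and let $m=t-2^{\beta-1}$. Proposition \ref{prop:few} applies, with $m=(1-o(1))t$ and $\beta=(1-o(1))\log\min\{t,n/t\}$.
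\end{proof}

\begin{remark}\label{rem:one}
For $t=1$, the first inequality of \eqref{eq:count} gives $d\le3$. The set $\{10100,10010,01010\}$, found by computer in \cite{DR}, is shattered by $\HH^5_4$. So for a single deletion, no increase in length or alphabet size can improve on that example.
\end{remark}

\section{Attaining the entropy bound}

We first extend the upper bound of \cite{DR} to all $q$ and $k$.

\begin{lemma}\label{lem:upper}
For $1\le k\le n$, we have $V_q(n,k)\le nH_q(t/n)+1$.
\end{lemma}
\begin{proof}
Let $y$ belong to a shattered set of size $d$. At least $2^{d-1}$ strings of length $n$ contain $y$, and at least $2^{d-1}$ do not. When $y$ is matched greedily in a uniformly random $x$, each new letter is the required one with probability $1/q$. Hence $\Pr[y\preceq x]=\Pr[Z\ge k]$, where $Z$ is binomial with parameters $n$ and $1/q$. By the Chernoff bound, $q^{-n}2^{nH_q(t/n)}$ is an upper bound on $\Pr[Z\ge k]$ if $k\ge n/q$, and on $\Pr[Z<k]$ if $k\le n/q$.
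\end{proof}

\subsection{Disjunctions of equality tests}

\begin{lemma}\label{lem:or}
Let $\Delta\ge1$ and $\alpha=10^\Delta1$. Suppose that for each $r\in[R]$, the string $v_r$ ends in $0$ and is a subsequence of both $u_r0^\Delta$ and $0^\Delta u_r$. Then
\[
v_1\,1\,v_2\,1\cdots1\,v_R\ \preceq\ u_1\,\alpha\,u_2\,\alpha\cdots\alpha\,u_R
\]
if and only if $v_r\preceq u_r$ for some $r$.
\end{lemma}
\begin{proof}
If $v_r\preceq u_r$, combine this embedding with $v_i1\preceq u_i\alpha$ for $i<r$ and $1v_i\preceq\alpha u_i$ for $i>r$.

Conversely, suppose that $v_r\not\preceq u_r$ for every $r$ and that an embedding exists. We claim that no letter of $v_r$ is matched before the start of $u_r$. This is clear for $r=1$. If it holds for some $r<R$, then the last letter of $v_r$ is matched after $u_r$. That letter is $0$, so it is matched after the first $1$ of the next copy of $\alpha$. The separator following $v_r$ is then matched at the last letter of this copy or later, which proves the claim for $r+1$. The claim for $r=R$ gives $v_R\preceq u_R$, a contradiction.
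\end{proof}

\begin{definition}[Rows and probes]
An \emph{$(\ell,z)$-code} is a nonempty set $W\subseteq\Sigma_q^\ell$ in which every word begins and ends with $0$, has exactly $z$ zeros, and contains every letter of $\Sigma_q$. In particular $2\le z<\ell$. Fix $w_*\in W$ and $m\ge1$. The \emph{row} with contents $w_1,\dots,w_m\in W$ is
\[
u=w_*^{\ell}\,w_1\cdots w_m\,w_*^{\ell}.
\]
The \emph{probe} for the word $w\in W$ in cell $i\in[m]$ is
\[
v=0^{(\ell+i-1)z}\,w\,0^{(\ell+m-i)z}.
\]
\end{definition}

\begin{lemma}\label{lem:probe}
For $u$ and $v$ as above, $v\preceq u$ if and only if $w=w_i$. Moreover, $v\preceq u0^{\ell z}$ and $v\preceq0^{\ell z}u$ always hold.
\end{lemma}
\begin{proof}
Both strings have $(m+2\ell)z$ zeros, so an embedding of $v$ in $u$ matches all their zeros in order. As $w$ begins and ends with $0$, it is then embedded in $w_i$, and the two are equal because they have the same length. The converse is immediate.

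To embed $v$ in $u0^{\ell z}$, match the prefix $0^{(\ell+i-1)z}$ in the codewords before $w_i$. Match $w$ in the $\ell$ codewords after $w_i$, using one letter from each. There remain $m-i$ codewords followed by $0^{\ell z}$, and these supply the last $(\ell+m-i)z$ zeros. The embedding in $0^{\ell z}u$ is symmetric.
\end{proof}

Thus, if $x$ lists the rows of a table, one string $y$ can name a cell and a word in each row and ask whether at least one of these guesses is correct.

\subsection{Storing a labelling in a table}

\begin{lemma}\label{lem:hash}
Let $\beta,c,g,R,m$ be positive integers, and divide a set $[M]$ of $M=Rm$ cells into $R$ rows of size $m$. Suppose that
\begin{equation}\label{eq:load}
g\le M\qquad\text{and}\qquad(M/g)^{c-2}\ge2^{\beta+5}.
\end{equation}
Put $\Lambda=\{0,1\}^\beta\times[c]$ and $Q=|\Lambda|=c2^\beta$. There are a set $\Gamma$ with $|\Gamma|\ge(1-Q^2/R)g$ and injections $\pi_\lambda:\Gamma\to[M]$, for $\lambda\in\Lambda$, with the following properties.
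\begin{enumerate}
\item[(i)] For each $\gamma\in\Gamma$, the $Q$ cells $\pi_\lambda(\gamma)$ lie in different rows.
\item[(ii)] For every family $(\sigma^\gamma)_{\gamma\in\Gamma}$ in $\{0,1\}^\beta$, there are $j_\gamma\in[c]$ such that the cells $\pi_{(\sigma^\gamma,j_\gamma)}(\gamma)$ are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose independent uniformly random injections $\pi_\lambda:[g]\to[M]$. Suppose (ii) fails for $\Gamma=[g]$. By Hall's theorem, there are $s\ge1$ indices $\gamma$, values $\sigma^\gamma$ for them, and a set of $s$ cells that contains $\pi_{(\sigma^\gamma,j)}(\gamma)$ for all these $\gamma$ and all $j\in[c]$.

A random injection sends $p$ given distinct points into a given set of $s$ cells with probability at most $(s/M)^p$. Using $\binom gs\le\binom Ms\le(eM/s)^s$ and \eqref{eq:load}, the probability of failure is at most
\[
\sum_{s=1}^g\binom gs2^{\beta s}\binom Ms\Big(\frac sM\Big)^{cs}
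\le\sum_{s=1}^g\Big(e^22^\beta\Big(\frac sM\Big)^{c-2}\Big)^s
\le\sum_{s\ge1}\Big(\frac{e^2}{32}\Big)^s<\frac13.
\]

A given $\gamma$ violates (i) with probability at most $Q^2/(2R)$. By Markov's inequality, with probability at least $1/2$ there are at most $gQ^2/R$ violating indices. Fix an outcome for which this and (ii) both hold, and remove the violating indices from $[g]$.
\end{proof}

The next proposition is the source of all our remaining lower bounds.

\begin{prop}\label{prop:table}
Let $\beta,c,g,R,m$ satisfy \eqref{eq:load}, where $M=Rm$, and let $Q=c2^\beta$. Suppose there is an $(\ell,z)$-code over $\Sigma_q$ with at least $Q+2$ words, and that
\begin{equation}\label{eq:fit}
R(m+2\ell z)\le\min\Big\{\frac kz,\ \frac t{\ell-z}\Big\}.
\end{equation}
Then $V_q(n,k)\ge(1-Q^2/R)\,g\beta$.
\end{prop}
\begin{proof}
Take $\Gamma$ and the maps $\pi_\lambda$ from Lemma \ref{lem:hash}. Choose distinct codewords $w_*$, $w_\bot$ and $w_\lambda$ for $\lambda\in\Lambda$. Let $\alpha=10^{\ell z}1$.

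\medskip
\emph{The shattered strings.} For $(\gamma,s)\in\Gamma\times[\beta]$ we choose one probe for each row. For every $\lambda=(\sigma,j)$ with $\sigma_s=1$, the row containing the cell $\pi_\lambda(\gamma)$ receives the probe for $w_\lambda$ in that cell. By (i), no row receives two probes. Every other row receives the probe for $w_\bot$ in its first cell. Let $y_{\gamma,s}$ consist of the $R$ probes in order, separated by single $1$'s.

\medskip
\emph{The classifiers.} A labelling of $\Gamma\times[\beta]$ is a family $(\sigma^\gamma)_{\gamma\in\Gamma}$ in $\{0,1\}^\beta$. Take $j_\gamma$ from (ii) and put $\lambda_\gamma=(\sigma^\gamma,j_\gamma)$. Write $w_{\lambda_\gamma}$ in the cell $\pi_{\lambda_\gamma}(\gamma)$ for each $\gamma$, and write $w_*$ in all other cells. Let $x$ consist of the $R$ resulting rows in order, separated by copies of $\alpha$.

\medskip
\emph{Correctness.} By Lemmas \ref{lem:or} and \ref{lem:probe}, $y_{\gamma,s}\preceq x$ exactly when one of its probes names the true content of its cell. No cell holds $w_\bot$. The cell $\pi_\lambda(\gamma)$ holds $w_\lambda$ exactly when some $\gamma'$ has $\lambda_{\gamma'}=\lambda$ and $\pi_\lambda(\gamma')=\pi_\lambda(\gamma)$. Since $\pi_\lambda$ is injective, this is equivalent to $\lambda=\lambda_\gamma$. Hence $y_{\gamma,s}\preceq x$ if and only if $\sigma^\gamma_s=1$, and the $|\Gamma|\beta$ strings $y_{\gamma,s}$ are shattered.

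\medskip
\emph{Lengths.} All the strings $y_{\gamma,s}$ have the same length $k_0$, and all the strings $x$ have the same length $n_0$. Since $2\le z<\ell$,
\begin{align*}
k_0&=R\big((m+2\ell-1)z+\ell\big)+R-1<R(m+2\ell z)z\le k,\\
n_0-k_0&=R(m+2\ell-1)(\ell-z)+(R-1)(\ell z+1)\le R(m+2\ell z)(\ell-z)\le t.
\end{align*}
Lemma \ref{lem:pad} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:entropy}}

\begin{proof}
By compactness we may assume that $k/n$ converges to some $\rho\in[\delta,1]$. If $\rho=1$, then $nH_q(t/n)=(1+o(1))t\log(n/t)$, and the claim is the second part of Theorem \ref{th:few}.

Let $\rho<1$ and put $h=H_q(1-\rho)>0$. The minimum in the theorem is $(1+o(1))hn$, and Lemma \ref{lem:upper} gives the upper bound.

For the lower bound, fix a small $\varepsilon>0$. For a large integer $\ell$, let $z=\lfloor\rho\ell\rfloor$. Let $W$ consist of all words of length $\ell$ with $z$ zeros that begin with $01\cdots(q-1)$ and end with $0$. This is an $(\ell,z)$-code, and by Stirling's formula
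\[
|W|=\binom{\ell-q-1}{z-2}(q-1)^{\ell-q-z+1}=2^{(h+o(1))\ell}\qquad(\ell\to\infty).
\]
Set
\[
\beta=\lceil(1-\varepsilon)h\ell\rceil,\qquad c=2+\lceil(\beta+5)/\varepsilon\rceil,\qquad m=\lceil2\ell z/\varepsilon\rceil.
\]
Fix $\ell$ so large that $c2^\beta+2\le|W|$ and $\ell-z\le(1+\varepsilon)(1-\rho)\ell$.

Now let $n\to\infty$. Take the largest $R$ allowed by \eqref{eq:fit}, and put $M=Rm$ and $g=\lfloor(1-\varepsilon)M\rfloor$. Then $(M/g)^{c-2}\ge e^{\varepsilon(c-2)}\ge2^{\beta+5}$, so \eqref{eq:load} holds. The right side of \eqref{eq:fit} is at least $(1-\varepsilon-o(1))n/\ell$, and $m+2\ell z\le(1+\varepsilon)m$. Hence $g\ge(1-3\varepsilon-o(1))n/\ell$. Finally, $Q$ is fixed while $R\to\infty$. Proposition \ref{prop:table} gives
\[
V_q(n,k)\ge(1-o(1))g\beta\ge(1-4\varepsilon-o(1))hn.
\]
As $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Long supersequences}

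\subsection{The binary alphabet}

\begin{lemma}\label{lem:binary}
For all $n\ge2k\ge2$, we have $V_2(n,k)=\Omega\big(k\log(2\min\{k,n/k\})\big)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:pad} and Theorem \ref{th:entropy}, $V_2(n,k)\ge V_2(2k-2,k-1)=(2-o(1))k$ as $k\to\infty$. Since also $V_2(n,k)\ge1$, we always have $V_2(n,k)=\Omega(k)$. We may therefore assume that $\mu=\min\{k,n/k\}$ exceeds a large constant.

Let $p=\lfloor\mu^{1/4}\rfloor$. The $p+1$ words $01^i01^{p-i}0$, for $0\le i\le p$, form an $(\ell,3)$-code with $\ell=p+3$. Set
\[
\beta=\lfloor\tfrac12\log p\rfloor,\qquad c=\beta+7,\qquad m=6\ell,\qquad R=\lfloor k/(36\ell)\rfloor,\qquad g=Rm/2.
\]
Condition \eqref{eq:load} holds because $M/g=2$. The left side of \eqref{eq:fit} is $12\ell R\le k/3$, and $t/p\ge n/(2\mu)\ge k/2$, so \eqref{eq:fit} holds too. For large $p$ we have $Q+2\le p+1$. Since $k\ge p^4$, we also have $R=\Omega(p^3)$, and so $Q^2/R\le1/2$. Proposition \ref{prop:table} gives $V_2(n,k)\ge g\beta/2=\Omega(k\log\mu)$.
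\end{proof}

\subsection{Adding and removing letters}

The following two lemmas use the separator construction and the factorization found in \cite{KKS,BC}.

\begin{lemma}\label{lem:sum}
Let $j,m\ge1$ and $n_0\ge k_0$. If $k\ge k_0+jm$ and $t\ge m^j(n_0+1)$, then
\[
V_{q+j}(n,k)\ge m^j\,V_q(n_0,k_0).
\]
\end{lemma}
\begin{proof}
Let $\#$ be a new letter. For strings $y,x_1,\dots,x_m$ over $\Sigma_q$,
\[
\#^{i-1}\,y\,\#^{m-i}\preceq x_1\#x_2\#\cdots\#x_m\quad\Longleftrightarrow\quad y\preceq x_i,
\]
because all occurrences of $\#$ must be matched in order. The $x_i$ can be chosen independently, so $V_{q+1}(m(n_0+1)-1,\ k_0+m-1)\ge mV_q(n_0,k_0)$. Apply this $j$ times and then use Lemma \ref{lem:pad}.
\end{proof}

Call two strings \emph{equivalent} if they have the same subsequences of length at most $k$. Call a string \emph{reduced} if it is not equivalent to a shorter one. Equivalence is preserved by concatenation, so every contiguous piece of a reduced string is reduced. The number of distinct functions in $\GG^n_k$, and hence $2^{V_q(n,k)}$, is at most the number of reduced strings of length at most $n$.

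\begin{lemma}\label{lem:split}
Let $k\ge1$ and $0\le j\le q-1$. Every reduced string over $\Sigma_q$ is a concatenation of at most $(2k)^j$ pieces, each using at most $q-j$ distinct letters.
\end{lemma}
\begin{proof}
By induction on $j$, it suffices to split a reduced string $w$ with exactly $p\ge2$ distinct letters into at most $2k$ pieces with fewer distinct letters. Repeatedly remove the shortest prefix containing all $p$ letters. This gives $w=w_1a_1\cdots w_ra_rw'$, where each $a_i$ is a single letter and each of $w_1,\dots,w_r,w'$ omits one of the $p$ letters.

If $r<k$, there are at most $2k-1$ pieces. If $r\ge k$, the prefix $w_1a_1\cdots w_ka_k$ contains every string of length at most $k$ over the $p$ letters, so it is equivalent to $w$. Since $w$ is reduced, this prefix is all of $w$, and there are $2k$ pieces.
\end{proof}

\subsection{Proof of Theorem \ref{th:stairs}}

\begin{proof}
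The hypotheses imply $k\to\infty$ and $t=(1-o(1))n$. Let $P=(2k)^j=o(n)$. By Lemma \ref{lem:split}, a reduced string of length at most $n$ is specified by the lengths of $P$ possibly empty pieces, an alphabet of size $q-j$ for each piece, and the letters themselves. Therefore
\[
2^{V_q(n,k)}\le\binom{n+P}{P}2^{qP}(q-j)^n=2^{n\log(q-j)+o(n)}.
\]

For the lower bound, set
\[
m=\lfloor k/(2j)\rfloor,\qquad n_0=\lfloor t/m^j\rfloor-1,\qquad k_0=\lfloor n_0/(q-j)\rfloor.
\]
Then $n_0\to\infty$, $n_0=o(k)$ and $m^jn_0=(1-o(1))n$. Since $q-j\ge2$ and $H_{q-j}(1-\frac1{q-j})=\log(q-j)$, Theorem \ref{th:entropy} gives $V_{q-j}(n_0,k_0)=(1+o(1))n_0\log(q-j)$. For large $k$ the hypotheses of Lemma \ref{lem:sum} hold, and so
\[
V_q(n,k)\ge m^jV_{q-j}(n_0,k_0)=(1+o(1))n\log(q-j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:order}}

\begin{proof}
Put $h=\min\{k,n^{1/(q-1)}\}$ and $\nu=n/h^{q-1}\ge1$. The three cases together say that
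\begin{equation}\label{eq:order}
V_q(n,k)=\Theta\big(h^{q-1}\log(2\min\{h,\nu\})\big).
\end{equation}

If $n\le k^{q-1}$, the upper bound holds because there are at most $q^n$ classifiers. Otherwise $h=k$. Apply Lemma \ref{lem:split} with $j=q-1$ and put $P=(2k)^{q-1}$. Each piece repeats a single letter, and it has length at most $k$ because it is reduced. The number of distinct classifiers is thus at most
\[
q^P\min\Big\{(k+1)^P,\ \binom{n+P}{P}\Big\}\le\big(q\min\{k+1,\ e(1+\nu)\}\big)^P.
\]
Taking logarithms gives the upper bound.

For $q=2$, the lower bound is Lemma \ref{lem:binary}. Let $q\ge3$. Since $V_q(n,k)\ge1$, we may assume $h\ge2q$. Set $k_0=m=\lfloor h/(2q)\rfloor$ and $n_0=\lfloor2m\nu\rfloor$. Then $k_0+(q-2)m\le k$, and
\[
m^{q-2}(n_0+1)\le3m^{q-1}\nu\le\frac{3n}{(2q)^{q-1}}\le\frac n2\le t.
\]
Also $n_0\ge2m$ and $n_0/m\ge\nu$. Lemmas \ref{lem:sum} and \ref{lem:binary} now give
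\[
V_q(n,k)\ge m^{q-2}V_2(n_0,m)=\Omega\big(m^{q-1}\log(2\min\{m,\nu\})\big).
\]
As $m=\Theta(h)$, this proves \eqref{eq:order}.
\end{proof}

The link between VC dimension and one-way communication \cite{KNR} gives a consequence for subsequence sketching.

\begin{cor}
Fix $q\ge2$ and let $n\ge2k\ge2$. Suppose Alice holds $x\in\Sigma_q^n$ and sends one message to Bob, who holds $y\in\Sigma_q^k$ and must decide whether $y\preceq x$. The optimal message length has the order given in Theorem \ref{th:order}. The upper bound is deterministic. The lower bound holds for average error $1/3$ under a distribution in which $x$ and $y$ are independent.
\end{cor}
\begin{proof}
The preceding proof bounds the number of distinct functions $g_x$, and Alice can send the index of hers. For the lower bound, take a shattered set of size $d=V_q(n,k)$. Give Alice a classifier for a uniformly random labelling, and give Bob an independent uniformly random member of the set. The $d$ labels are independent bits. By Fano's inequality and the concavity of entropy, the message carries at least $(1-H_2(1/3))d$ bits of information about them.
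\end{proof}

For $n\ge k^q$, this supplies the factor $\log k$ missing from the randomized bound of \cite[Theorem 10]{BC}. For worst-case inputs, that factor could also be obtained by a reduction from Augmented Index to the strings of \cite{BC}. The shattered set shows that it is needed even for independent inputs.

\section{Future directions}

We have found only the order of $V_q(n,k)$ when $n=\Theta(k^j)$ with $2\le j\le q-1$, and when $n\gg k^{q-1}$. The simplest open case is the binary one with unrestricted $n$: does $\sup_nV_2(n,k)/(k\log k)$ converge, and to what? Apart from the first part of Theorem \ref{th:few}, our theorems assume a fixed alphabet, and it would be interesting to let $q$ grow with $k$. Finally, Lemma \ref{lem:trace} relies on the optimality of greedy matching. We do not know whether a comparably sharp count holds for balls in edit distance, where insertions, deletions and substitutions are all allowed.

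\end{document}
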